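# Limits of Multi-Criteria Approximation for Partial Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-criteria partial vertex cover, an $n$-vertex graph comes with $\ell$ weight functions taking values in $[0,1]$, each with a budget. We must cover $k$ edges while exceeding every budget by as small a factor as possible. Gandhi, Khuller and Srinivasan obtained a factor of $2+o(1)$ for large budgets. We show how far this can be improved.

For graphs of maximum degree $d$, where $d$ is a large constant, the best factor for large budgets is $2-\Theta(\ln d/d)$, assuming $\mathrm{NP}\ne\mathrm{RP}$. A factor of $2-4\ln d/d$ is hard even for full coverage of bipartite graphs with budgets $n^{1-\epsilon}$. A randomized algorithm achieves $2-(2-\epsilon)\ln d/d$ once the budgets exceed $C(d,\epsilon)\ln(\ell+n)$. Thus the factor $2-\Theta(\ln\ln d/\ln d)$ known for one criterion does not extend to many. We also give bounds for partial set cover with bounded frequency and set size.

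For arbitrary graphs, we round any fractional solution with weights $y_i^*$ to an integral one with weights at most $2y_i^*+c\ln\ell+2$, where $c=0.7959\ldots$. An example shows that this is optimal up to an additive $O(\ln\ln\ell)$.

**Key Words and Phrases:** Hardness of approximation, partial covering, vertex cover, multi-criteria optimization, bounded-degree graphs, randomized rounding.

## 1 Introduction

In a partial covering problem, only a prescribed number of the elements have to be covered. When several parties share the cost of a solution, each has its own weight function, and a single solution must be acceptable to all of them.

Gandhi, Khuller and Srinivasan [9] analyzed one randomized rounding scheme for partial vertex cover in several ways. On graphs of maximum degree $d$, it has ratio $2-\Omega(1/d)$. On arbitrary graphs, it has ratio $2+o(1)$ for many weight functions at once, provided that the fractional weights are large. The first result was soon improved to $2-\Theta(\ln\ln d/\ln d)$ by semidefinite programming [12]. It is natural to ask whether the two directions can be combined. Which ratio is possible on bounded-degree graphs when there are many criteria and all budgets are large?

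We show that the semidefinite improvement is lost, unless $\mathrm{NP}=\mathrm{RP}$. With many criteria, the saving of order $1/d$ in [9] can be increased by a factor of order $\ln d$, and by no more. We also determine the best form of the multi-criteria guarantee on arbitrary graphs.

### 1.1 Problem Definitions and Previous Work

- **Multi-Criteria $k$-Partial Vertex Cover:** We are given a graph $G=(V,E)$ with $n$ vertices and $m$ edges, an integer $1\le k\le m$, weight functions $w_1,\dots,w_\ell:V\to[0,1]$, and budgets $B_1,\dots,B_\ell$. A *partial cover* is a vertex set that meets at least $k$ edges. The case $k=m$ is *full coverage*. An instance is *feasible* if some partial cover $S$ has $w_i(S)\le B_i$ for all $i$. Given a feasible instance, a *$\rho$-approximation* finds in polynomial time a partial cover with $w_i(S)\le\rho B_i$ for all $i$. A randomized algorithm must succeed with probability at least $2/3$.

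  Previous Results: Suppose a fractional solution has weights $y_i^*\ge c_1\log^2(\ell+n)$, for a large constant $c_1$. Then [9] finds a partial cover with weights at most $2(1+1/\sqrt{\log(\ell+n)})\,y_i^*$. Some assumption on the budgets is needed. On a matching, the problem is min-max item selection, which has an $O(\log\ell/\log\log\ell)$-approximation but no constant one unless $\mathrm{P}=\mathrm{NP}$ [8, 17]. For full coverage of a matching, hardness of $2-\epsilon$ follows from [3]. These lower bounds disappear when the budgets are much larger than $\log\ell$. The effect of many objectives on constraint satisfaction is studied in [5].

- **Bounded-Degree Graphs:** Here $G$ has maximum degree at most a constant $d$.

  Previous Results: For one criterion, Halperin [11] gave a ratio of $2-(2-o(1))\ln\ln d/\ln d$ for full coverage. Halperin and Srinivasan [12] gave $2-\Theta(\ln\ln d/\ln d)$ for partial coverage with unit weights. Austrin, Khot and Safra [4] showed that Halperin's ratio is optimal under the Unique Games Conjecture. A proof of that conjecture has been announced [20]; we do not use it. To our knowledge, the bound of [4] was also the best lower bound for many criteria with large budgets.

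- **Multi-Criteria $k$-Partial Set Cover:** This is the same problem on a hypergraph whose edges have at most $f$ vertices. Vertices stand for sets and edges for elements, so $f$ bounds the frequency and $d$ bounds the set size.

  Previous Results: For one criterion, [9] gives an $f$-approximation. For full coverage and fixed $f$, Krivelevich [18] obtained $f-\Omega(d^{-1/(f-1)})$, and Halperin [11] improved this to $f-\Omega(\ln\ln d/\ln d)$.

### 1.2 Methods and Results

- **Lower Bounds (Section 2):** Fix $f\ge2$ and a sufficiently large $d$. Unless $\mathrm{NP}=\mathrm{RP}$, the ratio
$$f-f\left(\frac{f\ln d}{(f-1)d}\right)^{1/(f-1)}$$
cannot be achieved, even for full coverage with budgets at least $n^{1-\epsilon}$. For graphs this ratio is $2-4\ln d/d$. Without a degree bound, $2-\epsilon$ is NP-hard on forests with budgets $\Omega(\sqrt n)$. So the planar approximation scheme of [9] also fails to extend to many criteria, unless $\mathrm{P}=\mathrm{NP}$.

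  The idea is to place the hard problem in the criteria, where it costs no degree. The edges only force a discrete choice inside each gadget. We reduce from a coloring problem of Guruswami and Lee [10]. Trevisan [23] used sparse random bipartite graphs to force such choices, and first-moment estimates like our Lemma 2.2 appear in [6, 7].

- **Algorithms for Bounded Degree (Section 3):** For large fixed $d$ and budgets at least a suitable constant times $\ln(\ell+n)$, we obtain a randomized ratio of $2-(2-\epsilon)\ln d/d$ on graphs and $f-\Omega(d^{-1/(f-1)})$ on hypergraphs, for every $k$. Improving the coefficient 2 of $\ln d/d$ would either give $\mathrm{NP}=\mathrm{RP}$ or break a conjectured barrier for random bipartite graphs (Theorem 2.5).

  For graphs, we add odd-cycle inequalities to the linear program. The difficult edges then form a locally bipartite graph. On it we run a local marking process of the kind used for independent sets in [2, 19], and reach the density in Shearer's bound [22] at every vertex. Harris's inequality takes the place of the large-girth assumption in [19]. The hypergraph algorithm adapts the alteration method of [18].

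- **Arbitrary Degrees (Section 4):** Let $\theta_f$ be the positive root of $e^\theta=1+f\theta$, so that $1/\theta_2=0.7959\ldots$. Every fractional solution can be rounded deterministically to weights at most $fy_i^*+(\ln\ell)/\theta_f+2$. For fixed $f$, an example matches this up to $O(\ln\ln\ell)$. In particular, the error $1/\sqrt{\log(\ell+n)}$ in [9] can be replaced by $O(1/\log(\ell+n))$, and by nothing of smaller order.

  We use a nonlinear rounding function whose saving in expectation pays for its fluctuations. We then apply pipage rounding [1] with a concave pessimistic estimator, as in [14].

## 2 Lower Bounds for Large Budgets

We use one published hardness result.

**Theorem 2.1 (Guruswami and Lee [10])** *For all integers $Q,f\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following cases for a $Qf$-uniform hypergraph $\mathcal H=(U,\mathcal E)$.*

- *Yes: $U$ has an $f$-coloring in which every hyperedge contains each color at least $Q-1$ times.*
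- *No: every set of at least $\eta|U|$ vertices contains a hyperedge.*

In the Yes case, each color appears at most $Qf-(f-1)(Q-1)=Q+f-1$ times in a hyperedge. Call a coloring *proper* if no hyperedge is monochromatic. When $\eta=1/f$, a No instance has no proper $f$-coloring.

### 2.1 Bounded Degree

The gadget $\Gamma(f,d,M)$ has $f$ parts $P_1,\dots,P_f$, each of size $M$. Its edge set is the union of $d$ independent random perfect matchings. To form one matching, choose independent uniform bijections $\pi_j:P_1\to P_j$ for $2\le j\le f$, and take the edges $\{v,\pi_2(v),\dots,\pi_f(v)\}$ for $v\in P_1$. The maximum degree is at most $d$.

A *$\beta$-hole* consists of sets $A_j\subseteq P_j$ for $1\le j\le f$, each of size at least $\beta M$, whose union contains no edge.

**Lemma 2.2** *If $0<\beta<1$ and $d\beta^{f-1}>f\ln(e/\beta)$, then the probability that $\Gamma(f,d,M)$ has a $\beta$-hole tends to $0$ as $M\to\infty$.*

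**Proof** Fix sets $A_j\subseteq P_j$ of size $a=\lceil\beta M\rceil$, and consider one matching. The indicators of the events $\pi_j(v)\in A_j$, for $v\in A_1$ and $j\ge2$, are negatively associated, since they come from independent random permutations [16].

The event that the edge through $v$ is not contained in $\bigcup_jA_j$ is decreasing in these indicators. Different vertices $v$ use disjoint groups of indicators. Hence all $a$ of these events hold with probability at most $(1-\beta^{f-1})^a$.

There are $d$ independent matchings and at most $\binom Ma^f\le(e/\beta)^{fa}$ choices of the sets. So a hole exists with probability at most
$$\exp\left(-a\left(d\beta^{f-1}-f\ln(e/\beta)\right)\right),$$
which tends to $0$. ■

Given $\mathcal H$ and a gadget $\Gamma$, we build an instance with full coverage. For each $u\in U$, take a separate copy of $\Gamma$, with parts $P_{u,1},\dots,P_{u,f}$. There is one criterion for each hyperedge $h\in\mathcal E$ and each color $j$. It gives weight 1 to the vertices of $\bigcup_{u\in h}P_{u,j}$ and weight 0 to all others. Every budget is $B=(Q+f-1)M$.

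**Lemma 2.3** *(i) If $\mathcal H$ is a Yes instance, the covering instance is feasible. (ii) Suppose $\rho(Q+f-1)\le(1-\beta)Qf$. From any cover whose weights are all at most $\rho B$, we can compute in polynomial time a $\beta$-hole of $\Gamma$ or a proper $f$-coloring of $\mathcal H$.*

**Proof** (i) If $u$ has color $j$, take the whole part $P_{u,j}$. This covers every edge, and each criterion receives weight at most $(Q+f-1)M$.

(ii) Let $S$ be the cover. If for some $u$ all the sets $P_{u,j}\setminus S$ have size at least $\beta M$, they form a $\beta$-hole. Otherwise, give each $u$ a color $j$ with $|P_{u,j}\cap S|>(1-\beta)M$. If a hyperedge $h$ had only the color $j$, criterion $(h,j)$ would have weight more than $(1-\beta)QfM\ge\rho B$. So the coloring is proper. ■

**Theorem 2.4** *Fix $f\ge2$ and $\epsilon>0$, and let $d$ be sufficiently large in terms of $f$. Put*
$$\beta_0=\left(\frac{f\ln d}{(f-1)d}\right)^{1/(f-1)}.$$
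*Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized $f(1-\beta_0)$-approximation on $f$-partite $f$-uniform hypergraphs of maximum degree at most $d$. This holds for full coverage, weights in $\{0,1\}$, at most $n^\epsilon$ criteria, and a common budget of at least $n^{1-\epsilon}$. For bipartite graphs, the excluded ratio is $2-4\ln d/d$.*

**Proof** We have
$$d\beta_0^{f-1}-f\ln(e/\beta_0)=\frac f{f-1}\ln\left(\frac{f\ln d}{f-1}\right)-f,$$
which is positive for large $d$. So Lemma 2.2 applies to some $\beta<\beta_0$. Let $\rho=f(1-\beta_0)$. Since $\rho<f(1-\beta)$, we can fix $Q$ satisfying the condition of Lemma 2.3(ii).

Take $\mathcal H$ from Theorem 2.1 with $\eta=1/f$, and let $N=|U|+|\mathcal E|$. Sample $\Gamma(f,d,M)$ with $M=N^c$ and build the covering instance. Then $M\le n\le fNM$, $\ell\le fN$ and $B\ge M$. For a large constant $c$, this gives $\ell\le n^\epsilon$ and $B\ge n^{1-\epsilon}$.

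Run the supposed algorithm for its polynomial time bound. Accept if the procedure of Lemma 2.3(ii) turns its output into a proper $f$-coloring. A No instance is never accepted. By Lemmas 2.2 and 2.3, a Yes instance is accepted with probability at least $2/3-o(1)$. Hence $\mathrm{NP}=\mathrm{RP}$. ■

Fewer criteria suffice under a stronger assumption. Start from a 3-SAT formula with $t$ variables and take $M=2^{\lceil\sqrt t\rceil}$. Then $\ell=(\log n)^{O(1)}$, and the same approximation would solve 3-SAT in randomized time $2^{O(\sqrt t)}$.

The reduction only needs holes to be hard to *find*. In random bipartite graphs, efficient algorithms are believed to stop at density $(1+o(1))\ln d/d$. Perkins and Wang [21] proved this for local and low-degree algorithms in the binomial model. If the belief holds for polynomial-size circuits on $\Gamma(2,d,M)$, then the coefficient 4 in Theorem 2.4 can be replaced by $2+\epsilon$.

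**Theorem 2.5** *Fix $\epsilon>0$ and a sufficiently large $d$. Suppose the bipartite instances of Theorem 2.4 have a randomized $(2-(2+\epsilon)\ln d/d)$-approximation, and let $\beta=(1+\epsilon/3)\ln d/d$. Then either $\mathrm{NP}=\mathrm{RP}$, or polynomial-size randomized circuits find a $\beta$-hole in $\Gamma(2,d,M)$ with probability at least $1/3$ for infinitely many $M$.*

**Proof** The ratio is less than $2(1-\beta)$, so Lemma 2.3 applies for large $Q$. On a Yes instance, the preceding reduction produces a hole or a proper coloring with probability at least $2/3$.

If it produces a coloring with probability at least $1/3$ on all sufficiently large Yes instances, then $\mathrm{NP}=\mathrm{RP}$. Otherwise, infinitely many Yes instances produce a hole with probability at least $1/3$. Building these instances into the circuits proves the claim. ■

### 2.2 Forests

Without a degree bound, a star can serve as the gadget.

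**Theorem 2.6** *For every $\epsilon\in(0,1)$, it is NP-hard to achieve the ratio $2-\epsilon$ on disjoint unions of stars. This holds for full coverage, weights in $\{0,1\}$, $\ell=n^{O(1)}$, and budgets $\Omega(\sqrt n)$.*

**Proof** Apply Theorem 2.1 with $f=2$, $\eta=\epsilon/2$ and $Q>2/\epsilon$. Make each $u\in U$ the center of a star with $|U|$ leaves. One criterion counts the chosen centers and has budget $|U|/2$. For each $h\in\mathcal E$, another criterion counts the chosen leaves of the stars in $h$ and has budget $(Q+1)|U|$.

In the Yes case, take the centers of the smaller color class and the leaves of the other class. All budgets are met.

In the No case, a cover within the factor $2-\epsilon$ omits at least $\epsilon|U|/2$ centers. It therefore omits all centers of some hyperedge $h$, and so contains all $2Q|U|$ of their leaves. This exceeds $(2-\epsilon)(Q+1)|U|$, a contradiction. ■

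## 3 Algorithms for Bounded Degree

We now show that Theorem 2.4 has the right order for graphs. Throughout this section, $d$, $f$ and $\epsilon$ are constants. Irrational parameters may be replaced by nearby rationals.

A *fractional solution* is a pair $(x,z)$ satisfying
$$\sum_{v\in e}x_v\ge z_e\quad(e\in E),\qquad\sum_{e\in E}z_e\ge k,\qquad x_v,z_e\in[0,1].\tag{1}$$
We also impose the budgets:
$$\sum_vw_i(v)x_v\le B_i\quad(1\le i\le\ell).\tag{2}$$

The next lemma reduces our task to finding a rounding with little dependence. Its tail bound is the argument of Janson [15].

**Lemma 3.1** *Let $(x,z)$ satisfy (1) and (2), let $r\ge1$, and let $0<\eta\le1$. Suppose a random set $S\subseteq V$ has the following properties.*

*(a) $\Pr[v\in S]\le rx_v$ for every vertex $v$.*

*(b) $\Pr[e\cap S=\emptyset]\le1-z_e$ for every edge $e$.*

*(c) $V$ splits into $\chi$ classes, within each of which the events $v\in S$ are mutually independent.*

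*If all $B_i\ge3\chi\eta^{-2}\ln(2m\ell)$, then with probability at least $1/(2m)$, $S$ is a partial cover with $w_i(S)\le(1+\eta)rB_i$ for all $i$.*

**Proof** Let $W$ be the number of covered edges. By (b),
$$k\le\mathbf E[W]\le k-1+m\Pr[W\ge k].$$
So $\Pr[W\ge k]\ge1/m$.

Fix $i$, and write $w_i(S)=Y_1+\dots+Y_\chi$ according to the classes. For $t>0$, Hölder's inequality, (c) and (a) give
$$\mathbf E\left[e^{tw_i(S)/\chi}\right]\le\prod_j\mathbf E\left[e^{tY_j}\right]^{1/\chi}\le\exp\left((e^t-1)rB_i/\chi\right).$$
Taking $t=\ln(1+\eta)$ in Markov's inequality yields
$$\Pr[w_i(S)>(1+\eta)rB_i]\le e^{-\eta^2rB_i/(3\chi)}\le\frac1{2m\ell}.$$
A union bound over $i$ completes the proof. ■

Success can be checked, so $O(m)$ independent trials suffice. Since $m\le dn$, the condition on the budgets has the form $B_i\ge C\ln(\ell+n)$ when $\chi$ and $\eta$ are constants.

### 3.1 A Local Process on Graphs without Short Odd Cycles

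Let $R=\lceil\ln^2d\rceil$. We use Harris's inequality [13]: for independent bits, the probability of an intersection of increasing events is at least the product of their probabilities.

**Lemma 3.2** *Let $0<\epsilon<1$ and let $d$ be sufficiently large. Let $H$ be a graph of maximum degree at most $d$ with no odd cycle of length at most $2R+1$. In polynomial time we can sample sets $I\subseteq A\subseteq V(H)$ such that:*

*(i) no edge has one end in $I$ and the other in $A$;*

*(ii) every $v$ satisfies $\Pr[v\in I]\ge(1-\epsilon)\ln d/d$ and $\Pr[v\in A\setminus I]\ge4\ln d/d$, and these probabilities can be computed in polynomial time;*

*(iii) the process uses independent coins placed at the vertices, and the status of $v$ depends only on coins within distance $R$ of $v$.*

**Proof** Put
$$\tau=\frac{(1-\epsilon/2)\ln d}{dR},\qquad\phi=(1-\tau)^{dR}.$$
As $d\to\infty$, we have $\phi=(1-o(1))\,d^{-1+\epsilon/2}$, $d\tau\to0$ and $R\tau/\phi\to0$.

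*The process.* There are $R$ rounds. For $1\le t\le R+1$, let $F_{v,t}$ be the event that no neighbor of $v$ was marked before round $t$. In round $t$, vertex $v$ tosses a fresh coin $\xi_{v,t}$, which equals 1 with probability $\tau/\Pr[F_{v,t}]$. It is *marked in round $t$* if $F_{v,t}$ holds and $\xi_{v,t}=1$. Call this event $T_{v,t}$. A vertex may be marked more than once.

The event $F_{v,t}$ depends only on earlier rounds, so $\Pr[T_{v,t}]=\tau$. We check below that the coin probabilities are at most 1.

Let $A$ be the set of vertices with no marked neighbor at the end, and let $I$ be the set of marked vertices in $A$. Then (i) holds. By induction, $F_{v,t}$ and $T_{v,t}$ depend only on coins within distance $t-1$ of $v$. This gives (iii). It also lets us compute all the probabilities round by round, by enumeration in neighborhoods of constant size.

*Monotonicity.* Fix $v$, and consider the ball of radius $R$ around it. An edge between two vertices of the ball at equal distance from $v$ would give an odd cycle of length at most $2R+1$. So adjacent vertices of the ball have distances of opposite parity. Order the coins at even distance by $0<1$, and those at odd distance by $1<0$.

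We claim that if $\mathrm{dist}(v,u)+t-1\le R$, then $T_{u,t}$ is increasing when $\mathrm{dist}(v,u)$ is even and decreasing when it is odd. Indeed, $T_{u,t}$ is the intersection of $\{\xi_{u,t}=1\}$ with the complements of the events $T_{u',t'}$, where $u'$ is a neighbor of $u$ and $t'<t$. Each such pair $(u',t')$ satisfies the distance condition, and $u'$ has the opposite parity. The claim follows by induction on $t$.

In particular, the complement of $T_{u,t}$ is increasing for each neighbor $u$ of $v$ and each $t\le R$. Harris's inequality gives
$$\Pr[F_{v,t}]\ge(1-\tau)^{d(t-1)}\ge\phi\qquad(t\le R+1).$$
This bound uses only the rounds before $t$. So, by induction, every coin probability is at most $\tau/\phi<1$, and the process is well defined.

*Marginals.* For large $d$,
$$\Pr[v\in A\setminus I]\ge\phi-R\tau\ge4\ln d/d.$$
Next, let $D_t$ be the event that $v$ is marked in round $t$, no neighbor of $v$ is marked in round $t$, and $\xi_{v,t'}=0$ for all $t'>t$. These events are disjoint. Each implies $v\in I$, because no neighbor was marked earlier and none can be marked later.

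The first two conditions of $D_t$ are increasing, and the third is independent of them. Hence
$$\Pr[v\in I]\ge\sum_{t=1}^R\Pr[D_t]\ge R\tau(1-\tau)^d(1-R\tau/\phi)=(1-o(1))R\tau.$$
For large $d$ this is at least $(1-\epsilon)\ln d/d$. ■

### 3.2 Partial Vertex Cover

For every odd cycle $\mathcal C$ of length at most $2R+1$, add the constraint
$$\sum_{e\in E(\mathcal C)}z_e-\sum_{v\in V(\mathcal C)}x_v\le\frac{|\mathcal C|-1}2.\tag{3}$$
There are $O(n)$ such cycles.

To see that (3) is valid, let $x$ and $z$ indicate a vertex set and the edges it covers. For $e=uv$, the quantity $x_u+x_v-2z_e+1$ is 0 if exactly one end is chosen, and 1 otherwise. On an odd cycle these quantities sum to at least 1, which is (3). So a feasible instance has a solution to (1)–(3), and we compute one.

Set
$$\alpha=(1-\epsilon/4)\frac{\ln d}d,\qquad r=2-2\alpha,\qquad s_v=\max\{0,\,1-rx_v\}.$$
We will omit $v$ from the cover with probability exactly $s_v$. Call $v$ *critical* if $0<s_v\le3\alpha$. Let $H$ be the graph on the critical vertices formed by the edges with $z_e>1-3\alpha$.

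**Lemma 3.3** *For large $d$, $H$ has no odd cycle of length at most $2R+1$.*

**Proof** A critical vertex has $x_v<1/r\le1/2+\alpha$. For a cycle $\mathcal C$ of $H$, the left side of (3) therefore exceeds $|\mathcal C|/2-4\alpha|\mathcal C|$. For large $d$ we have $4\alpha(2R+1)\le1/2$, so a short odd cycle would violate (3). ■

Apply Lemma 3.2 to $H$, with $\epsilon/4$ in place of $\epsilon$, to obtain $I$ and $A$. Then use one more independent coin at each vertex, as follows.

1. If $v$ is not critical, omit it with probability $s_v$.
2. If $v\in I$, omit it with probability $\min\{s_v,\alpha\}/\Pr[v\in I]$.
3. If $v\in A\setminus I$, omit it with probability $\max\{s_v-\alpha,0\}/\Pr[v\in A\setminus I]$.

Let $S$ consist of all vertices that are not omitted. By Lemma 3.2(ii), the probability in rule 2 is at most 1, and the one in rule 3 is at most $1/2$. Each $v$ is omitted with total probability $s_v$, so $\Pr[v\in S]\le rx_v$.

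**Lemma 3.4** *Every edge $e=uv$ is uncovered with probability at most $1-z_e$.*

**Proof** We may assume that $s_u,s_v>0$. Put $\sigma=s_u+s_v\le2$. By (1),
$$1-z_e\ge1-x_u-x_v=\frac{\sigma-2\alpha}r.\tag{4}$$

*Case I: some end of $e$ is not critical.* The two ends are omitted independently, so $e$ is uncovered with probability $s_us_v\le\sigma^2/4$. Also $\sigma>3\alpha\ge2\alpha/(1-\alpha)$. The claim follows from (4) and
$$\frac{\sigma-2\alpha}r-\frac{\sigma^2}4=\frac{2-\sigma}4\left(\sigma-\frac{2\alpha}{1-\alpha}\right)\ge0.$$

*Case II: both ends are critical and $e\notin H$.* The probability is at most $s_u\le3\alpha\le1-z_e$.

*Case III: $e\in H$.* If both ends are omitted, then both lie in $A$. By Lemma 3.2(i), both lie in $A\setminus I$, so both were omitted by rule 3. This is impossible unless $s_u,s_v>\alpha$.

In that case, rule 3 omits $u$ with total probability $s_u-\alpha$. The independent coin at $v$ then omits $v$ with probability at most $1/2$. So $e$ is uncovered with probability at most $(s_u-\alpha)/2\le(\sigma-2\alpha)/r$, and (4) applies. ■

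**Theorem 3.5** *For every $\epsilon\in(0,1)$ and every sufficiently large constant $d$, there is a constant $C$ with the following property. On graphs of maximum degree at most $d$, with all budgets at least $C\ln(\ell+n)$, multi-criteria $k$-partial vertex cover has a randomized $(2-(2-\epsilon)\ln d/d)$-approximation.*

**Proof** We have verified conditions (a) and (b) of Lemma 3.1. Greedy coloring splits $V$ into $\chi=d^{2R+1}$ classes, in each of which all pairwise distances exceed $2R$. The vertices of one class depend on disjoint sets of coins, which gives (c). With $\eta=\epsilon\ln d/(4d)$, the ratio is
$$(1+\eta)r\le2-2\alpha+2\eta=2-(2-\epsilon)\frac{\ln d}d.$$
■

### 3.3 Partial Set Cover

A simpler rounding shows that the exponent $1/(f-1)$ in Theorem 2.4 is correct for every $f$.

**Theorem 3.6** *Fix $f\ge2$ and $d\ge f^{f-1}$. There is a constant $C$ such that multi-criteria $k$-partial set cover, with frequency at most $f$, set size at most $d$, and budgets at least $C\ln(\ell+n)$, has a randomized $(f-\frac19d^{-1/(f-1)})$-approximation.*

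**Proof** Solve (1) and (2). Put $\lambda=\frac14d^{-1/(f-1)}\le1/(4f)$, $r=f-\lambda/2$, and $s_v=\max\{0,1-rx_v\}$. Now call $v$ critical if $0<s_v\le\lambda$.

Independently, omit each noncritical vertex with probability $s_v$, and mark each critical vertex with probability $2s_v$. Omit a marked vertex unless it lies in an edge of $f$ marked vertices. A critical vertex is then omitted with probability at least
$$2s_v\left(1-d(2\lambda)^{f-1}\right)\ge s_v.$$
This gives condition (a) of Lemma 3.1. Each decision depends only on coins within distance 1, so (c) holds with $\chi=(fd)^2$.

For (b), take an edge $e$ on which every $s_v$ is positive. For the analysis, pad it to size $f$ with noncritical dummy vertices having $x_v=0$ and $s_v=1$. With $\sigma=\sum_{v\in e}s_v$, constraint (1) gives $1-z_e\ge(\sigma-\lambda/2)/r$.

*Case I: all vertices of $e$ are critical.* Then $e$ is always covered.

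*Case II: $e$ has vertices of both kinds.* Then $\sigma>\lambda$. The edge is uncovered with probability at most $2\lambda\sigma\le\sigma/(2f)\le(\sigma-\lambda/2)/r$.

*Case III: no vertex of $e$ is critical.* Then $f\lambda\le\sigma\le f$, and $e$ is uncovered with probability at most $(\sigma/f)^f$. This convex function equals $(\sigma-\lambda/2)/r$ at $\sigma=f$. At $\sigma=f\lambda$ we have $\lambda^f\le\lambda/2\le(f\lambda-\lambda/2)/r$. So the required inequality holds on the whole interval.

Since $r=f-\frac18d^{-1/(f-1)}$, Lemma 3.1 with a small constant $\eta$ gives the stated ratio. ■

## 4 Arbitrary Degrees: The Additive Term

**Problem:** Given a solution of (1) with weights $y_i^*=\sum_vw_i(v)x_v$, find a partial cover whose weights exceed $fy_i^*$ by as little as possible.

Fix $f\ge2$, and let $\theta=\theta_f$. Recall that $e^\theta-1=f\theta$, and note that $\theta>1$.

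### 4.1 Rounding

Define $p_v\in[0,1]$ by
$$1-(1-p_v)^f=\min\{1,fx_v\}.$$
For $q\in[0,1]^V$, let
$$W(q)=\sum_{e\in E}\Big(1-\prod_{v\in e}(1-q_v)\Big),\qquad\Phi(q)=\sum_{i=1}^\ell e^{-\theta fy_i^*}\prod_v\Big(1+q_v\big(e^{\theta w_i(v)}-1\big)\Big).$$

**Lemma 4.1** *$W(p)\ge k$ and $\Phi(p)\le\ell$.*

**Proof** An edge with a vertex satisfying $x_v\ge1/f$ contributes 1 to $W(p)$. For any other edge, the AM–GM inequality, with missing factors set to 1, gives
$$\prod_{v\in e}(1-p_v)=\prod_{v\in e}(1-fx_v)^{1/f}\le1-\sum_{v\in e}x_v\le1-z_e.$$
Hence $W(p)\ge k$.

Next consider $g(t)=\theta(1-(1-t)^f)-\ln(1+f\theta t)$ on $[0,1]$. We have $g(0)=g(1)=0$. The derivative of $g$ has the sign of $(f-1)\ln(1-t)+\ln(1+f\theta t)$, which is concave and vanishes at 0. So $g$ first rises and then falls, and $g\ge0$. It follows that $1+p_v(e^\theta-1)\le e^{\theta fx_v}$.

For $w\in[0,1]$, Jensen's inequality now gives
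$$1+p_v(e^{\theta w}-1)\le\left(1+p_v(e^\theta-1)\right)^w\le e^{\theta fwx_v}.$$
So each of the $\ell$ terms of $\Phi(p)$ is at most 1. ■

**Theorem 4.2** *Let the edges have size at most $f$. From any fractional solution, a deterministic polynomial-time algorithm finds a partial cover $S$ with*
$$w_i(S)\le fy_i^*+\frac{\ln\ell}{\theta_f}+2\qquad\text{for all }i.$$

**Proof** Both $W$ and $\Phi$ are multilinear and nondecreasing. The mixed second derivatives of $W$ are nonpositive, and those of $\Phi$ are nonnegative.

Start with $q=p$. While two coordinates $u,v$ are fractional, consider the line through $q$ on which $(q_u,q_v)$ moves in the direction $(\partial_vW(q),-\partial_uW(q))$. If both derivatives vanish, use the direction $(1,-1)$.

Along this line, $W$ is convex and has derivative zero at $q$. So it does not decrease in either direction. The function $\Phi$ is concave along the line. Hence $\Phi$ is at most $\Phi(q)$ at one of the two points where the line leaves the cube. Move to that point, which makes one more coordinate integral.

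At the end, at most one coordinate is fractional. Let $S_0=\{v:q_v=1\}$ and $S=\{v:q_v>0\}$. Then $S$ covers at least $W(q)\ge k$ edges. Also,
$$e^{\theta(w_i(S_0)-fy_i^*)}\le\Phi(q)\le\ell.$$
In exact arithmetic, this gives $w_i(S)\le fy_i^*+(\ln\ell)/\theta+1$.

For finite precision, round coordinates upward to a grid of spacing $1/(Cn)$, initially and whenever they change. Compare values of $\Phi$ with relative error $1/(Cn)$. These $O(n)$ operations never decrease $W$. For a large constant $C$, they increase $\Phi$ by a total factor of at most $e^\theta$, which adds at most 1 to the bound. ■

### 4.2 A Tight Example

Let $\kappa=\theta e^\theta-e^\theta+1=\theta(e^\theta-f)$. Since $e^\theta-f=1+f(\theta-1)>1$, we have $\kappa>1$. For large $\ell$, put
$$b=\left\lfloor\frac{\ln\ell-10\ln\ln\ell}\kappa\right\rfloor,\qquad L=\lfloor e^\theta b\rfloor,\qquad D=bL^2,\qquad K=2D^2,\qquad N=KL^2.$$

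**Lemma 4.3** *For large $\ell$, there is a list of $\lfloor\ell/f\rfloor$ subsets of $\{1,\dots,N\}$, each of size $D$, such that every $K$-element subset meets one of them in at least $L$ elements.*

**Proof** Fix a $K$-element subset, and draw $D$ elements without replacement. Each pattern with exactly $L$ hits has probability at least
$$\left(\frac{K-D}N\right)^L\left(\frac{N-K-D}N\right)^{D-L}\ge L^{-2L}(1-L^{-2})^D(1-D/K)^D.$$
For large $b$ we have
$$(1-D/K)^D\ge\tfrac12,\qquad(1-L^{-2})^D\ge\tfrac12e^{-b},\qquad\binom DL\ge\frac{D^L}{2\,L!}.$$
Using $L!\le eL(L/e)^L$, the probability $P$ of at least $L$ hits therefore satisfies
$$P\ge\frac{e^{-b}b^L}{8\,L!}\ge\frac{e^{-(L\ln(L/b)-L+b)}}{8eL}\ge\frac{e^{-\kappa b}}{8eL}\ge\frac{\ln^{10}\ell}{8eL\ell}.$$
The third inequality uses $b\le L\le e^\theta b$.

Since $L=O(\ln\ell)$ and $N=O(\ln^8\ell)$, we have $P\lfloor\ell/f\rfloor\ge N$ for large $\ell$. A list of independent random sets thus fails with probability at most $2^Ne^{-N}<1$. ■

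**Theorem 4.4** *Fix $f\ge2$. For every sufficiently large $\ell$ and every $y\ge\ln\ell$, there is an $f$-uniform instance with $\ell$ criteria and $O(y\ln^8\ell)$ vertices that has the following properties. It has a fractional solution with $y_i^*=y$ for all $i$, and every partial cover $S$ satisfies*
$$\max_iw_i(S)\ge fy+\frac{\ln\ell}{\theta_f}-O(\ln\ln\ell).$$

**Proof** Take $N$ disjoint edges of size $f$, called *items*. Add a separate complete $f$-partite hypergraph with parts of size $M=\lceil fyN\rceil$. Let $k=M^f+K$.

For each set $J$ in the list of Lemma 4.3 and each part $j$, define a criterion. It gives weight 1 to the vertices of the items in $J$, weight $f(y-b)/M\le1/N$ to the vertices of part $j$, and weight 0 elsewhere. Repeat criteria if necessary to have exactly $\ell$.

Put $x_v=1/(fL^2)$ and $z_e=1/L^2$ on the items. Put $x_v=1/f$ and $z_e=1$ on the complete $f$-partite hypergraph. This satisfies (1), and every criterion has fractional weight $D/L^2+(y-b)=y$.

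A partial cover $S$ covers at least $K$ items, so it covers at least $L$ items of some set $J$. It also leaves at most $N$ edges uncovered, so some part $j$ has at most $N$ vertices outside $S$. The weight of $S$ under criterion $(J,j)$ is therefore at least
$$L+f(y-b)-1\ge fy+(e^\theta-f)b-2=fy+\frac{\kappa b}\theta-2.$$
Finally, $\kappa b=\ln\ell-O(\ln\ln\ell)$. ■

Take $f=2$. Under the hypothesis $y_i^*\ge c_1\log^2(\ell+n)$ of [9], Theorem 4.2 gives the factor $2+O(1/\log(\ell+n))$ relative to the fractional solution. Theorem 4.4 with $y=2c_1\log^2\ell$ shows that the order of this error is optimal.

## 5 Concluding Remarks

Assuming $\mathrm{NP}\ne\mathrm{RP}$, multi-criteria vertex cover with large budgets has threshold $2-\Theta(\ln d/d)$ on graphs of large constant degree $d$, for both full and partial coverage.

Two gaps remain. First, under this assumption alone, the coefficient of $\ln d/d$ lies between 2 and 4. Theorem 2.5 identifies it as 2 only under an additional average-case assumption. The same factor of two separates the bounds for holes in bounded-degree bipartite graphs in [6]. Second, for fixed $f\ge3$, the savings in Theorems 2.4 and 3.6 differ by a factor of order $(\ln d)^{1/(f-1)}$. Closing this gap by our method would require a hypergraph substitute for the monotonicity in Lemma 3.2.
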